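# A short proof of asymptotic normality for quantile partially linear single-index models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lian and Yu (2017) obtained the convergence rate and asymptotic normality of a spline estimator for quantile partially linear single-index models of fixed dimension. We derive both results from a single uniform expansion of the directional derivative of the check loss. The expansion needs only basic properties of B-splines, Bernstein's inequality and one union bound. We keep the original regularity conditions, including the implicit one that the index has a density bounded above and away from zero, and we allow a wider range of spline dimensions. Normality is shown for every sequence of local minimizers that attains the convergence rate. For suitable tuning parameters, the same expansion gives the oracle property of a SCAD local minimizer when the spline coefficients are re-estimated. An example shows that this property can fail when they are held fixed, as they are in the original paper.

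*Keywords:* Asymptotic normality, B-splines, check loss, directional derivative, oracle property, single-index model.

## 1. Introduction

Quantile regression [8] describes how covariates affect different parts of a response distribution. The partially linear single-index form $g(X^\top\gamma)+Z^\top\beta$ allows a conditional quantile to be nonlinear in many covariates while only a univariate function is estimated. Zhang, Lian and Yu [17] approximate $g$ by a spline and minimize the check loss. Their main result, Theorem 2 of [17], is that the estimator of $(\gamma,\beta)$ is root-$n$ consistent and asymptotically normal. It concerns the local minimizer whose existence and rate are given by their Theorem 1, and it underlies their theory of variable selection. This paper gives a short proof of both theorems.

Single-index quantile models have been analyzed by several methods. Wu et al. [15] and Kong and Xia [9] used local smoothing, and Ma and He [11] used a pseudo-profile criterion. Zhao et al. [19] treated spline estimators of single-index coefficient models by orthogonalization. More recently, Zhang et al. [18] considered high-dimensional covariates, and Luo et al. [10] constructed locally efficient estimators.

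The difficulty is that the loss is not smooth and $\gamma$ lies inside a basis of growing dimension. The proof in [17] handles this with seven lemmas. It expands the objective uniformly on one neighborhood to obtain the rate. It then reparametrizes through an empirical weighted projection, proves a second and finer uniform expansion, and finds the limits of the projected sample matrices.

We expand the *one-sided directional derivative* of the objective instead, and do so only once. The direction pointing to the center of a ball gives existence and the rate. The nonrandom directions that cancel the effect of the link function give normality. The remainder is smaller in these directions because the gradient of the regression function is bounded along them. Thus no second expansion is needed. Since we center at unconditional expectations, no empirical Gram matrix or empirical projection appears. Since one-sided derivatives are nonnegative at any local minimum, we also avoid the count of zero residuals that usually accompanies a quantile score equation.

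Under conditions (A0)–(A5) below, we obtain: (i) existence and the convergence rate, under a weaker restriction on the spline dimension than in [17]; (ii) asymptotic normality of every sequence of local minimizers with that rate, again under weaker restrictions; (iii) a corrected form of the oracle property in Theorem 3 of [17], which is false as stated there. We do not treat the linearized criterion or the tuning parameter selector in Theorems 4 and 5 of [17].

The ingredients are classical. Uniform linearization of a discontinuous score appears in Bickel [1] and, in growing dimension, in Welsh [14] and He and Shao [7]. The last paper is the closest precedent for our Lemma 2. Wang et al. [13] use score expansions with splines to study rank score tests. Portnoy [12] obtains a rate from the sign of the score on a sphere. Differentiation along a least favorable direction is standard in sieve estimation. Ding and Nan [5] give a general theorem of this kind, but it assumes a twice differentiable criterion and takes the rate and stochastic equicontinuity as hypotheses. The sparsity argument is that of Fan and Li [6]. Our contribution is to arrange these ideas so that one estimate, proved here in full, suffices.

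Section 2 gives the model, the conditions and the two main theorems. Section 3 treats variable selection. All proofs are in the Appendix.

## 2. Quantile partially linear single-index models

### 2.1. Estimation

Let $(Y_i,X_i,Z_i)$, $i\in\{1,\dots,n\}$, be independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^q\times\mathbb R^p$, where

$$
Y=g(U)+Z^\top\beta_0+e,\qquad U=X^\top\gamma_0,\qquad \Pr(e\le0\mid X,Z)=\tau\in(0,1).
$$

The dimensions $p$ and $q$ are fixed, $\|\gamma_0\|=1$, and $\gamma_{01}>0$. As in [16, 17], we eliminate $\gamma_1=(1-\gamma_2^2-\cdots-\gamma_q^2)^{1/2}$ and use the free parameter $\alpha=(\gamma_2,\dots,\gamma_q,\beta^\top)^\top$. Let $\widetilde J(\gamma)=\partial\gamma/\partial(\gamma_2,\dots,\gamma_q)$. Then $J=\operatorname{diag}\{\widetilde J(\gamma_0),I_p\}$ is the Jacobian of $\alpha\mapsto(\gamma,\beta)$ at the true value $\alpha_0$.

Let $B=(B_1,\dots,B_K)^\top$ be the B-spline basis of fixed order $s$ with equally spaced knots on $[a,b]$, scaled so that $\sum_kB_k=\sqrt K$. Because $X^\top\gamma$ may leave $[a,b]$ when $\gamma\ne\gamma_0$, we continue the two end pieces of each spline as polynomials. With $\theta=(\alpha^\top,\delta^\top)^\top$, the objective is

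$$
L_n(\theta)=\sum_{i=1}^n\rho_\tau\{Y_i-B(X_i^\top\gamma)^\top\delta-Z_i^\top\beta\},\tag{1}
$$

where $\rho_\tau(t)=t\psi(t)$ and $\psi(t)=\tau-\mathbf 1(t<0)$.

### 2.2. Large-sample properties

Let $f(\cdot\mid X,Z)$ be the conditional density of $e$, and put $f_0=f(0\mid X,Z)$. The $f_0$-weighted projection onto functions of $U$ is $\mathrm E_{\mathcal M}(\cdot)=\mathrm E(f_0\,\cdot\mid U)/\mathrm E(f_0\mid U)$. With $\Xi=(g'(U)X^\top,Z^\top)^\top$ and $x^{\otimes2}=xx^\top$, define

$$
\Phi=\mathrm E[f_0\{\Xi-\mathrm E_{\mathcal M}(\Xi)\}^{\otimes2}],\qquad
\Sigma=\tau(1-\tau)\,\mathrm E[\{\Xi-\mathrm E_{\mathcal M}(\Xi)\}^{\otimes2}],
$$

and

$$
A=J^\top\Xi,\qquad Q=A-\mathrm E_{\mathcal M}(A),\qquad \Omega=\mathrm E(f_0QQ^\top)=J^\top\Phi J.
$$

A function is Hölder of order $t$ if its derivative of order $m=\lceil t\rceil-1$ is Hölder continuous with exponent $t-m$. We use the following conditions.

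- **(A0)** The index $U$ takes values in $[a,b]$, where its density is bounded and bounded away from zero.
- **(A1)** $X$ and $Z$ are bounded.
- **(A2)** On a fixed neighborhood of zero, and uniformly in $(X,Z)$, the density $f(\cdot\mid X,Z)$ lies between two positive constants and has a bounded derivative.
- **(A3)** The link $g$ is Hölder of order $d\ge2$ on $[a,b]$.
- **(A4)** As functions of $U$, the components of $\mathrm E_{\mathcal M}(\Xi)$ are Hölder of order $d'\ge1$. Also, $s\ge\max(d,d')+1$.
- **(A5)** $\Omega$ is positive definite.

Conditions (A1)–(A5) are those listed in [17]. Condition (A0) is not listed there, but Lemma 3 of [17] presupposes it. Indeed, that lemma bounds the eigenvalues of $n^{-1}\sum_iB(U_i)^{\otimes2}$ above and away from zero, and this matrix differs from its mean by $O_p(K/\sqrt n)=o_p(1)$. Hence $\mathrm E\phi(U)^2\asymp\int_a^b\phi^2$ for splines $\phi$ and, on letting $K\to\infty$, for all continuous $\phi$. This is (A0). Some such condition is unavoidable: (A1)–(A5) alone allow $X$ to have finite support, and then $\gamma_0$ is not identifiable when $q\ge2$.

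Let $\delta_0$ be any coefficient vector with $\sup_{[a,b]}|B^\top\delta_0-g|=O(K^{-d})$. Put $\theta_0=(\alpha_0^\top,\delta_0^\top)^\top$ and

$$
r_n=\sqrt{K/n}+K^{-d}.
$$

**Theorem 1.** *Assume (A0)–(A5), $K\to\infty$ and $K^3\ln n/n\to0$. With probability tending to one, (1) has a local minimizer $\widehat\theta$, which can be chosen so that*

$$
\|\widehat\gamma-\gamma_0\|+\|\widehat\beta-\beta_0\|+\|\widehat\delta-\delta_0\|=O_p(r_n).
$$

*Moreover, $\widehat g=B^\top\widehat\delta$ satisfies $\|\widehat g-g\|_{L^2[a,b]}=O_p(r_n)$.*

**Theorem 2.** *Assume (A0)–(A5) and*

$$
K^4\ln n/n\to0,\qquad \sqrt n\,K^{1-2d}\to0,\qquad \sqrt n\,K^{-d-d'}\to0.\tag{2}
$$

*Let $\widehat\theta$ be any sequence of local minimizers of (1) with $\|\widehat\theta-\theta_0\|=O_p(r_n)$. Then*

$$
\widehat\alpha-\alpha_0=\Omega^{-1}\frac1n\sum_{i=1}^n\psi(e_i)Q_i+o_p(n^{-1/2}),\tag{3}
$$

*and consequently*

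$$
\sqrt n\begin{pmatrix}\widehat\gamma-\gamma_0\\ \widehat\beta-\beta_0\end{pmatrix}
\rightsquigarrow\mathcal N\big[0,\;J(J^\top\Phi J)^{-1}J^\top\Sigma J(J^\top\Phi J)^{-1}J^\top\big].
$$

These statements contain Theorems 1 and 2 of [17]. The first of those requires $K^{d+3/2}\ln n/n\to0$. The second requires $K^{\max(4,d+3/2)}\ln n/n\to0$, $\sqrt nK^{3/2-2d}\to0$ and $\sqrt nK^{-d-d'}\to0$, which together imply (2). The rate-optimal choice $K\asymp n^{1/(2d+1)}$ satisfies (2) for all $d\ge2$ and $d'\ge1$, whereas the conditions in [17] exclude it at $d=2$.

## 3. Penalized variable selection

Let $p_\lambda$ be the SCAD penalty [6]. We use only that $p_\lambda(t)=\lambda t$ on $[0,\lambda]$ and that $p_\lambda$ is constant on $[a_0\lambda,\infty)$ for a fixed $a_0>2$. Define

$$
\Lambda_n(\alpha,\delta)=L_n(\theta)+n\sum_{j=1}^qp_{\lambda_1}(|\gamma_j|)+n\sum_{j=1}^pp_{\lambda_2}(|\beta_j|).
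$$

Split $\alpha$ into the coordinates $\alpha^{(1)}$ whose true values are nonzero and the remaining coordinates $\alpha^{(2)}$. Partition $G=\mathrm E(f_0AA^\top)$ accordingly. The *true submodel* is the model containing only the covariates with nonzero coefficients.

**Theorem 3.** *Assume the conditions of Theorem 2, and let $\widehat\theta$ be as there. Suppose that $\lambda_j\to0$ and $r_n/\lambda_j\to0$ for $j\in\{1,2\}$.*

*(i) With probability tending to one, $\Lambda_n$ has a local minimizer $(\widetilde\alpha,\widetilde\delta)$ at distance $O_p(r_n)$ from $\theta_0$. For every such sequence, $\Pr(\widetilde\alpha^{(2)}=0)\to1$, and the estimators of the nonzero coefficients have the limit law that Theorem 2 gives in the true submodel.*

*(ii) With probability tending to one, $\Lambda_n(\cdot,\widehat\delta)$ has a local minimizer $\widetilde\alpha$ at distance $O_p(r_n)$ from $\alpha_0$. For every such sequence, $\Pr(\widetilde\alpha^{(2)}=0)\to1$ and*

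$$
\widetilde\alpha^{(1)}=\widehat\alpha^{(1)}+G_{11}^{-1}G_{12}\,\widehat\alpha^{(2)}+o_p(n^{-1/2}).\tag{4}
$$

Part (i) is the oracle property. Theorem 3 of [17] asserts that property for the estimator in part (ii), under the stronger condition $\sqrt Kr_n/\lambda_j\to0$. By (3) and (4), that estimator is indeed sparse and asymptotically normal. Its variance, however, need not be the oracle variance, because $\widehat\delta$ carries estimation error from the full model.

**Example 1.** Let $X_1,X_2,e$ be uniform on $[-1,1]$ and let $Z_1,Z_2$ be Bernoulli$(1/2)$, all independent. Take $\tau=1/2$, $g(u)=u^2$ and $\gamma_0=\beta_0=(1,0)^\top$. All conditions here and in [17] hold with $d=d'=3$, $s=4$, $K\asymp n^{1/7}$ and $\lambda_1=\lambda_2=n^{-1/4}$.

We have $f_0=1/2$, $A=(2X_1X_2,Z_1,Z_2)^\top$ and $\mathrm E(QQ^\top)=\operatorname{diag}(4/9,1/4,1/4)$. By (3), $\sqrt n(\widehat\beta-\beta_0)\rightsquigarrow\mathcal N(0,4I_2)$, and the oracle variance for $\beta_1$ is also $4$. Here $\alpha^{(1)}=\beta_1$, $G_{11}=1/4$ and $G_{12}=(0,1/8)$. By (4), every root-$n$ consistent local minimizer of $\Lambda_n(\cdot,\widehat\delta)$ satisfies

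$$
\widetilde\beta_1=\widehat\beta_1+\widehat\beta_2/2+o_p(n^{-1/2}).
$$

Its asymptotic variance is therefore $5$ rather than $4$.

## Appendix: Technical proofs

We write $\mathbb P_n$ for the sample average and $\mathrm E$ for expectation over one observation with the parameters held fixed. For a random variable, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are its $L^2$ and $L^\infty$ norms. For fixed $R>0$, let $\Theta_R=\{\theta:\|\theta-\theta_0\|\le Rr_n\}$. The notation $x\lesssim y$ means $x\le Cy$ for large $n$, where $C$ may depend on $R$ but not on $n$, $\theta$ or the direction $v$. The conditions of Theorem 1 are in force throughout, so $Kr_n\to0$.

We use the following standard facts about B-splines [3, 4].

- **(B1)** On $[a,b]$, $0\le B_k\le\sqrt K$, and the support $I_k$ of $B_k$ consists of at most $s$ adjacent knot intervals. Each knot interval lies in $s$ of these supports.
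- **(B2)** $\int_a^b(B^\top w)^2\asymp\|w\|^2$, uniformly in $K$ and $w\in\mathbb R^K$.
- **(B3)** A function that is Hölder of order $t\le s$ is within $O(K^{-t})$ of a spline, uniformly on $[a,b]$.

We also use Bernstein's inequality [2, Theorem 2.10]: for a bounded function $\zeta$ of one observation and $x>0$,

$$
\Pr\big\{|(\mathbb P_n-\mathrm E)\zeta|>\|\zeta\|_2\sqrt{2x/n}+\|\zeta\|_\infty\,x/n\big\}\le2\exp(-x).\tag{A.1}
$$

Let $P$ be a polynomial of degree less than $s$ and let $I$ be a knot interval. Rescaling and equivalence of norms give $|P^{(j)}|\lesssim K^j\sup_I|P|$ within distance $1/K$ of $I$. Put $g_K=B^\top\delta_0$. Apply this bound to $B_k$ and to $g_K-\pi$, where $\pi$ is a Taylor polynomial of $g$ on $I$ of degree $\lceil d\rceil-1$. This yields

$$
|B_k^{(j)}|\lesssim K^{j+1/2}\ \ (j\le2),\qquad |g_K''|\lesssim1,\qquad |g_K'-g'|\lesssim K^{1-d}.\tag{A.2}
$$

The first two bounds hold on $[a-1/K,b+1/K]$ and the last on $[a,b]$. Since $s\ge3$, the splines are continuously differentiable. Second derivatives are taken piecewise.

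The residual at $\theta$ is $e-\Delta_\theta$, where

$$
\Delta_\theta=B(X^\top\gamma)^\top\delta-g(U)+Z^\top(\beta-\beta_0).
$$

Its gradient, and the approximations we shall use, are

$$
D_\theta=\nabla_\theta\Delta_\theta=\begin{pmatrix}\{B'(X^\top\gamma)^\top\delta\}\widetilde J(\gamma)^\top X\\ Z\\ B(X^\top\gamma)\end{pmatrix},\qquad
D=\begin{pmatrix}A\\ B(U)\end{pmatrix},\qquad
\bar\Delta_\theta=\Delta_{\theta_0}+D^\top(\theta-\theta_0).
$$

Set

$$
H=\mathrm E(f_0DD^\top),\qquad S_n=\mathbb P_n\{\psi(e)D\}-\mathrm E(f_0\Delta_{\theta_0}D).
$$

By the definition of $Q$,

$$
\mathrm E\{f_0Q\,\phi(U)\}=0\quad\text{for every bounded }\phi.\tag{A.3}
$$

The first lemma does not involve the sample.

**Lemma 1.** *The eigenvalues of $H$ lie between two positive constants. Uniformly over $\theta\in\Theta_R$ and $\|v\|\le1$,*

$$
\|D\|+\|D_\theta\|\lesssim\sqrt K,\qquad \|v^\top(D_\theta-D)\|_2\lesssim Kr_n,\tag{A.4}
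$$

$$
\|\Delta_\theta\|_\infty\lesssim\sqrt Kr_n,\qquad \|\Delta_\theta\|_2\lesssim r_n,\qquad \|\Delta_\theta-\bar\Delta_\theta\|_2\lesssim Kr_n^2.\tag{A.5}
$$

**Proof.** Split $v=(v_1,v_2)$ like $(\alpha,\delta)$. By (A0) and (B2), $\|B(U)^\top v_2\|_2\asymp\|v_2\|$, so $v^\top Hv\asymp\|v^\top D\|_2^2\lesssim\|v\|^2$. Since $v^\top D$ equals $v_1^\top Q$ plus a function of $U$, (A.3) and (A5) give $v^\top Hv\ge v_1^\top\Omega v_1\gtrsim\|v_1\|^2$. Hence also $\|v_2\|\lesssim\|v^\top D\|_2+\|v_1\|\lesssim(v^\top Hv)^{1/2}$. This proves the first claim.

For $w\in\mathbb R^K$, let

$$
M_w=\sqrt K\sum_k|w_k|\,\mathbf 1\{\operatorname{dist}(U,I_k)\le1/K\}.
$$

A bounded number of the indicators are nonzero at a time, and each has mean $O(1/K)$. Thus $\|M_w\|_\infty\lesssim\sqrt K\|w\|$ and $\|M_w\|_2\lesssim\|w\|$. By (A.2), $|B'(t)^\top w|\lesssim KM_w$ whenever $|t-U|\le1/K$.

Now $u=X^\top\gamma$ satisfies $|u-U|\lesssim r_n=o(1/K)$. Therefore

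$$
|B'(u)^\top\delta-g'(U)|\lesssim KM_{\delta-\delta_0}+r_n+K^{1-d},\qquad
|\{B(u)-B(U)\}^\top v_2|\lesssim Kr_nM_{v_2}.
$$

Since $\|\widetilde J(\gamma)-\widetilde J(\gamma_0)\|\lesssim r_n$, it follows that

$$
|v^\top(D_\theta-D)|\lesssim K(M_{\delta-\delta_0}+r_n+r_nM_{v_2}).
$$

The right side is $O(Kr_n)$ in $L^2$ and $O(K^{3/2}r_n)=o(\sqrt K)$ in $L^\infty$. As $\|D\|\lesssim\sqrt K$ by (B1), this proves (A.4). Integrating the gradient along the segment from $\theta_0$ to $\theta$, and using $|\Delta_{\theta_0}|\lesssim K^{-d}$, gives (A.5). □

The second lemma is the only uniform stochastic estimate we need. Let

$$
L_n'(\theta;v)=\lim_{t\downarrow0}\frac{L_n(\theta+tv)-L_n(\theta)}{t},\qquad \kappa_n=\sqrt{K\ln n/n}.
$$

**Lemma 2.** *Fix $R$. With probability tending to one, simultaneously for all $\theta\in\Theta_R$ and $\|v\|\le1$,*

$$
\Big|\frac1nL_n'(\theta;v)-v^\top\{H(\theta-\theta_0)-S_n\}\Big|
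\lesssim Kr_n^2+K\kappa_nr_n+\sqrt K\kappa_n^2+\kappa_n\big(r_n\|v^\top D\|_\infty\big)^{1/2}.\tag{A.6}
$$

*The right side is $o(r_n)$ uniformly in $v$. Under (2), it is $o(n^{-1/2})$ for directions with $\|v^\top D\|_\infty=O(1)$.*

**Proof.** The directional derivative $\ell_{\theta,v}$ of $\rho_\tau(e-\Delta_\theta)$ equals $-\psi(e-\Delta_\theta)v^\top D_\theta$ when $e\ne\Delta_\theta$, and $\rho_\tau(-v^\top D_\theta)$ otherwise. Put

$$
T=T_{\theta,v}=\ell_{\theta,v}+\psi(e)v^\top D.
$$

Then $|T|\lesssim\sqrt K$, and the left side of (A.6) equals $|\mathbb P_nT-\mathrm E(f_0\bar\Delta_\theta\,v^\top D)|$.

*Step 1: two moments.* Let $F$ be the conditional distribution function of $e$. Then $\mathrm ET=\mathrm E[\{F(\Delta_\theta)-\tau\}v^\top D_\theta]$. Since $\|\Delta_\theta\|_\infty\to0$, condition (A2) gives $F(\Delta_\theta)-\tau=f_0\Delta_\theta+O(\Delta_\theta^2)$. Replace in turn $D_\theta$ by $D$, then $F(\Delta_\theta)-\tau$ by $f_0\Delta_\theta$, then $\Delta_\theta$ by $\bar\Delta_\theta$. By Lemma 1 and the Cauchy–Schwarz inequality, the errors are $O(Kr_n^2)$, $O(\sqrt Kr_n^2)$ and $O(Kr_n^2)$. Hence

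$$
|\mathrm ET-\mathrm E(f_0\bar\Delta_\theta\,v^\top D)|\lesssim Kr_n^2.\tag{A.7}
$$

For fixed $(\theta,v)$, almost surely

$$
T=\{\mathbf 1(e<\Delta_\theta)-\mathbf 1(e<0)\}v^\top D-\psi(e-\Delta_\theta)v^\top(D_\theta-D).
$$

Consequently,

$$
\mathrm ET^2\lesssim\mathrm E\{|\Delta_\theta|(v^\top D)^2\}+K^2r_n^2\lesssim r_n\|v^\top D\|_\infty+K^2r_n^2.\tag{A.8}
$$

*Step 2: uniformity.* The set $\Theta_R\times\{\|v\|\le1\}$ has bounded diameter and dimension $O(K)$, so it contains an $n^{-2}$-net with at most $\exp(CK\ln n)$ points. On $\Theta_R$, both $\Delta_\theta$ and $D_\theta$ are Lipschitz in $\theta$ with constant $O(K^{5/2})=o(n)$, by (A.2) and $\|\delta\|\lesssim1$.

Let $(\theta^*,v^*)$ be a net point nearest to $(\theta,v)$, and write $T^*=T_{\theta^*,v^*}$. If $|e-\Delta_{\theta^*}|>1/n$, the residuals at $\theta$ and $\theta^*$ are nonzero and have the same sign. Thus, whether or not a residual vanishes,

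$$
|T-T^*|\le N^*:=1/n+C\sqrt K\,\mathbf 1(|e-\Delta_{\theta^*}|\le1/n).
$$

By (A2), $\mathrm EN^*\lesssim\sqrt K/n$ and $\|N^*\|_2\lesssim\kappa_n$.

Apply (A.1) to all the variables $T^*$ and $N^*$, with $x$ a large multiple of $K\ln n$. By the union bound, with probability tending to one, each of them satisfies $|(\mathbb P_n-\mathrm E)\zeta|\lesssim\kappa_n\|\zeta\|_2+\sqrt K\kappa_n^2$. On this event, since $\|T^*\|_2\le\|T\|_2+\|N^*\|_2$, we have for all $(\theta,v)$

$$
|(\mathbb P_n-\mathrm E)T|\le|(\mathbb P_n-\mathrm E)T^*|+|(\mathbb P_n-\mathrm E)N^*|+2\mathrm EN^*\lesssim\kappa_n\|T\|_2+\sqrt K\kappa_n^2.
$$

Together with (A.7) and (A.8), this proves (A.6).

*Step 3: orders.* We have $Kr_n\to0$, $K\kappa_n\to0$ and $\sqrt K\kappa_n^2/r_n\le K\ln n/\sqrt n\to0$. So the first three terms in (A.6) are $o(r_n)$. The fourth is $O\{(r_n\sqrt K\kappa_n^2)^{1/2}\}=o(r_n)$.

If $\|v^\top D\|_\infty=O(1)$, the four terms multiplied by $\sqrt n$ are at most of the orders

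$$
\frac{K^2}{\sqrt n}+\sqrt nK^{1-2d},\qquad
\Big(\frac{K^4\ln n}{n}\Big)^{1/2}+K^{3/2-d}\sqrt{\ln n},\qquad
\frac{K^{3/2}\ln n}{\sqrt n},\qquad (Kr_n\ln n)^{1/2}.
$$

All tend to zero under (2), because $d\ge2$ and (2) forces $n^{1/(4d-2)}\le K\le n^{1/4}$ for large $n$. □

**Proof of Theorem 1.** The vector $\psi(e)D$ has mean zero and squared norm $O(K)$. Also, $|\mathrm E(f_0\Delta_{\theta_0}v^\top D)|\lesssim K^{-d}$ for $\|v\|=1$. Hence $\|S_n\|=O_p(r_n)$.

Let $c>0$ be a lower bound for the eigenvalues of $H$. At a boundary point $\theta$ of $\Theta_R$, take the inward direction $v=-(\theta-\theta_0)/(Rr_n)$. By Lemma 2, with probability tending to one,

$$
n^{-1}L_n'(\theta;v)\le-cRr_n+\|S_n\|+o(r_n)
$$

at all boundary points. Given $\varepsilon>0$, we can choose an integer $R$ so that these derivatives are all negative with probability at least $1-\varepsilon$ for large $n$. On that event, the continuous function $L_n$ attains its minimum over $\Theta_R$ only at interior points, and these are local minimizers.

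Let $\widehat R$ be the least positive integer for which the minimum is attained only in the interior, and let $\widehat\theta$ minimize $L_n$ over $\Theta_{\widehat R}$. We have shown that $\widehat R$ exists with probability tending to one and is $O_p(1)$. The rates follow from the smoothness of $\alpha\mapsto(\gamma,\beta)$ and, for $\widehat g$, from (B2). □

**Proof of Theorem 2.** Let $v$ be nonrandom with $\|v\|+\|v^\top D\|_\infty=O(1)$. At a local minimizer, both $L_n'(\widehat\theta;v)$ and $L_n'(\widehat\theta;-v)$ are nonnegative. For large $R$ and $n$, the probability that $\widehat\theta\in\Theta_R$ is arbitrarily close to one. Lemma 2 therefore gives

$$
v^\top\{H(\widehat\theta-\theta_0)-S_n\}=o_p(n^{-1/2}).\tag{A.9}
$$

By (A4) and (B3), there is a nonrandom matrix $W$ such that $\eta=\mathrm E_{\mathcal M}(A)-W^\top B(U)$ satisfies $\|\eta\|\lesssim K^{-d'}$. The columns of $W$ have bounded norm by (B2). Let $V^\top=(I,-W^\top)$. Then $V^\top D=Q+\eta$ is bounded, so (A.9) applies to each column of $V$. It gives

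$$
\mathrm E\{f_0(Q+\eta)\bar\Delta_\theta\}\big|_{\theta=\widehat\theta}=\mathbb P_n\{\psi(e)(Q+\eta)\}+o_p(n^{-1/2}).
$$

The contribution of $\eta$ to the left side is $O_p(K^{-d'}r_n)$. This is $o_p(n^{-1/2})$, because

$$
\sqrt nK^{-d'}r_n=K^{1/2-d'}+\sqrt nK^{-d-d'}\to0.
$$

Its contribution to the right side has mean zero and variance $O(K^{-2d'}/n)$, so it is also $o_p(n^{-1/2})$.

Finally, $\bar\Delta_\theta$ equals $Q^\top(\alpha-\alpha_0)$ plus a function of $U$. By (A.3), $\mathrm E(f_0Q\bar\Delta_\theta)=\Omega(\alpha-\alpha_0)$, which proves (3). The bounded vector $\psi(e)Q$ has mean zero and covariance $J^\top\Sigma J$. The central limit theorem and the delta method complete the proof. □

**Proof of Theorem 3.** Fix $R$. For large $n$, throughout $\Theta_R$, the truly nonzero coefficients (including $\gamma_1$) lie in the flat part of the penalty, and the others lie in its linear part. Shrinking a nonzero $\alpha^{(2)}$ toward zero at unit speed keeps $\theta$ in $\Theta_R$ and lowers the penalty at rate at least $n\min(\lambda_1,\lambda_2)$.

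By Lemma 2, the derivatives of $L_n$ in unit directions are $O_p(nr_n)$ uniformly on $\Theta_R$. Since $r_n/\lambda_j\to0$, with probability tending to one $\Lambda_n$ decreases strictly along every such segment. On this event, an interior point of $\Theta_R$ is a local minimizer of $\Lambda_n$ if and only if it has $\alpha^{(2)}=0$ and locally minimizes $L_n$ under that constraint. This holds whether $\delta$ is free or fixed.

For (i), the constrained problem is (1) in the true submodel. That submodel inherits (A0)–(A5), with $\Omega$ replaced by a principal submatrix. Theorems 1 and 2 give the claim.

For (ii), consider $\theta=(\alpha^{(1)},0,\widehat\delta)$ with $\|\alpha^{(1)}-\alpha_0^{(1)}\|=Rr_n$. By Lemma 2, applied on a larger ball, the inward derivative of $L_n/n$ with respect to $\alpha^{(1)}$ is at most

$$
-cRr_n+\|H\|\,\|\widehat\delta-\delta_0\|+\|S_n\|+o_p(r_n).
$$

Existence now follows as in Theorem 1.

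For any local minimizer with the stated rate, put $\widetilde\theta=(\widetilde\alpha^{(1)},0,\widehat\delta)$. If $v$ is a coordinate direction of $\alpha^{(1)}$, then $v^\top D$ is a component of $A$ and is bounded. So (A.9) holds at $\widetilde\theta$ as well as at $\widehat\theta$. Subtracting the two relations gives

$$
G_{11}(\widetilde\alpha^{(1)}-\widehat\alpha^{(1)})-G_{12}\widehat\alpha^{(2)}=o_p(n^{-1/2}).
$$

The matrix $G_{11}$ is invertible, being a principal submatrix of $H$. This proves (4). □
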